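\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ket}[1]{\left| #1 \right\rangle}
\newcommand{\bra}[1]{\left\langle #1 \right|}
\newcommand{\vsat}{V_{\rm sat}}
\newcommand{\rgen}{R_{\rm sat}^{\rm gen}}

\begin{document}

\title{A worst-case bound on the quantum satisfiability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum $k$-SAT formula on $n$ qubits has $m$ clauses, each forbidding one vector on $k$ of the qubits. Bravyi, Moore and Russell proved that random formulas are unsatisfiable with high probability once $m/n$ exceeds $3.594$ for $k=3$, or about $0.573 \cdot 2^k$ for general $k \ge 3$. We give a short proof of a stronger statement. If $m/n > (2^k-1)/k$ and the forbidden vectors are independent and uniformly random, then the formula is unsatisfiable with probability $1$, no matter where the clauses are placed. For $k=3$ this density is $7/3$. The constant is optimal for arbitrary placements when several clauses may share a $k$-tuple. For random placements it agrees asymptotically in $k$ with a recent bound of Ravelomanana, although that bound is smaller for $k=3$. The proof is an induction on $n$: we take a qubit of least weighted degree and divide its clauses greedily between its two basis states.
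\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of quantum $k$-SAT~\cite{bravyi} is given by a $k$-uniform hypergraph $G$, whose $n$ vertices are qubits, and a nonzero \emph{forbidden vector} $\ket{v_e}$ on the qubits of each edge $e$. A vector $\ket{\psi} \in (\C^2)^{\otimes n}$ satisfies the clause on $e$ if
\begin{equation}
\label{eq:clause}
\bigl( \bra{v_e} \otimes I \bigr) \ket{\psi} = 0 \, ,
\end{equation}
where $I$ is the identity on the qubits outside $e$. The vectors that satisfy every clause form the \emph{satisfying subspace} $\vsat$, and the formula is \emph{satisfiable} if $\vsat \ne \{0\}$. In physical terms, the Hamiltonian that penalizes the forbidden vectors is then frustration-free.

A random formula of density $\alpha$ has $m=\alpha n$ edges, drawn independently and uniformly from the $k$-subsets of the qubits, with independent, uniformly random unit vectors $\ket{v_e}$. We write $\alpha_c^q$ for the infimum of the densities at which such a formula is unsatisfiable with high probability as $n \to \infty$. This is the satisfiability threshold if a sharp one exists. Its counterpart for classical 3-SAT is at least $3.52$~\cite{kkl,hs}, and statistical physics places it near $4.267$~\cite{mpz}.

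Laumann et al.~\cite{laumann} introduced the quantum model and showed that it has both a satisfiable and an unsatisfiable phase. Ambainis, Kempe and Sattath~\cite{aks} proved that $\alpha_c^q = \Omega(2^k/k^2)$. Our subject is the upper bounds of Bravyi, Moore and Russell~\cite{bmr},
\begin{equation}
\label{eq:bmr}
\alpha_c^q \le 3.594 \quad (k=3) \, , \qquad \alpha_c^q \le 2^k b \quad (k \ge 3) \, ,
\end{equation}
where $b \approx 0.573$. Their proof computes $\dim \vsat$ for two families of hypertrees and cuts the random hypergraph into such pieces. Reaching $3.594$ takes the differential equation method and a numerical integration. Ravelomanana~\cite{rav} recently improved~\eqref{eq:bmr} to about $1.947$ for $k=3$, and to $(1+o(1))\,2^k/k$ for large $k$. That argument establishes a Loomis--Whitney inequality for subspaces of a tensor product, deduces a lower bound on the expected decrease of $\log \dim \vsat$ per random clause, and integrates this drift with a stopped martingale. At sufficiently large constant density, Chan and Xu~\cite{chan-xu} also refute random quantum 3-SAT in polynomial time.

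Here we prove that
\[
\alpha_c^q \le \frac{2^k-1}{k} \, ,
\]
which implies both parts of~\eqref{eq:bmr}. This does not improve the numerical bounds of~\cite{rav}. What we gain is a much simpler proof, and one that makes no use of the randomness of the hypergraph: \emph{every} $k$-uniform hypergraph with more than $(2^k-1)n/k$ edges is unsatisfiable for almost all forbidden vectors.

Our induction shortens edges, so from now on a hypergraph may have edges of any size, and its edges may be repeated. An empty edge carries a nonzero scalar, and for it~\eqref{eq:clause} says that $\ket{\psi}=0$. Define the \emph{generic rank} $\rgen(G)$ to be the least value of $\dim \vsat$ over all choices of forbidden vectors on $G$. Like~\cite{bmr,rav}, we start from the following observation of~\cite{laumann}.

\begin{fact}
\label{fact:generic}
If the forbidden vectors on $G$ are independent, uniformly random unit vectors, then $\dim \vsat = \rgen(G)$ with probability $1$.
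\end{fact}

\begin{proof}
By~\eqref{eq:clause}, $\vsat$ is the kernel of a matrix whose entries are zeros and coordinates of the $\bra{v_e}$. Some minor of order $2^n-\rgen(G)$ is a nonzero polynomial in these coordinates. It is therefore almost surely nonzero when they are independent standard complex Gaussians. Normalizing the vectors makes them uniform and leaves the kernel unchanged.
\end{proof}

The rest of the proof has two steps. Lemma~\ref{lem:split} removes a qubit by sharing its edges between two smaller hypergraphs. Lemma~\ref{lem:balance} shares them so that both stay dense. Each step has precedents in other settings. The first is the branching rule of classical SAT solvers~\cite{dll}, combined with a specialization argument of the kind used for secant varieties of Segre varieties~\cite{aop}. The second is a potential argument in the style of Erd\H{o}s and Selfridge~\cite{es} and of Spencer's tenure game~\cite{spencer}, and it uses the largest-first greedy rule from scheduling~\cite{graham}.

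\section{The case $n=k$}
\label{sec:block}

We begin with the example that explains the constant. Suppose there are just $k$ qubits, and each of the $m$ edges contains all of them. Then $\vsat$ is the orthogonal complement of $m$ vectors in a space of dimension $2^k$, so
\begin{equation}
\label{eq:block}
\rgen = \max(2^k-m,\,0) \, .
\end{equation}
Thus $k$ qubits can support $2^k-1$ clauses and no more. If $k$ divides $n$, then $n/k$ disjoint copies of this block have $(2^k-1)n/k$ edges. For any forbidden vectors they are satisfied by a tensor product of states of the blocks.

In this example each edge uses up $k/(2^k-1)$ qubits. Accordingly, we give an edge of size $j$ the \emph{weight}
\[
w(j) = \frac{j}{2^j-1} \quad (j \ge 1) \, , \qquad w(0)=1 \, ,
\]
and we put $W(G) = \sum_e w(|e|)$. The function $w$ is nonincreasing, since $w(0)=w(1)$ and, for $j \ge 1$, $1/w(j)$ is the average of $1,2,\ldots,2^{j-1}$. We will show that $\rgen(G)=0$ whenever $W(G)$ exceeds the number of qubits.

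\section{Splitting a qubit}
\label{sec:split}

A \emph{split} of $G$ at a vertex $z$ is a partition of the edges containing $z$ into two classes $E_0$ and $E_1$, either of which may be empty. It defines two \emph{branches} $G_0$ and $G_1$, which are hypergraphs on the other $n-1$ vertices. The branch $G_x$ has all the edges of $G$ that avoid $z$, and the shortened edge $e \setminus \{z\}$ for each $e \in E_x$.

\begin{lemma}
\label{lem:split}
For every split of $G$,
\[
\rgen(G) \le \rgen(G_0) + \rgen(G_1) \, .
\]
\end{lemma}

\begin{proof}
For each edge $e$ of $G$, independently choose a uniformly random unit vector $\ket{u_e}$ on the qubits $e \setminus \{z\}$. These vectors define a formula on $G_0$ and a formula on $G_1$. By Fact~\ref{fact:generic}, with probability $1$ both satisfying subspaces have their generic dimension. Fix such a choice, and define forbidden vectors on $G$ by
\[
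\ket{v_e} =
\begin{cases}
\ket{u_e} & \mbox{if $z \notin e$} \, , \\
\ket{x}_z \otimes \ket{u_e} & \mbox{if $e \in E_x$} \, .
\end{cases}
\]
Write $\ket{\psi} = \ket{0}_z \otimes \ket{\psi_0} + \ket{1}_z \otimes \ket{\psi_1}$. The clause on an edge avoiding $z$ says that $\bra{u_e} \otimes I$ annihilates both $\ket{\psi_0}$ and $\ket{\psi_1}$. The clause on an edge of $E_x$ says that it annihilates $\ket{\psi_x}$. Hence $\ket{\psi}$ satisfies the formula on $G$ exactly when each $\ket{\psi_x}$ satisfies the formula on $G_x$. For these vectors $\dim \vsat = \rgen(G_0)+\rgen(G_1)$, and $\rgen(G)$ is the minimum over all choices.
\end{proof}

This is the only step that is specific to the quantum problem. Classically, making both branches unsatisfiable might require conflicting signs on the clauses they share. Here one random choice of vectors serves both.

\section{A balanced split}
\label{sec:balance}

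Spread the weight of each nonempty edge equally over its vertices. The amount that a vertex $z$ receives is its \emph{load},
\[
\ell(z) = \sum_{e \ni z} \frac{1}{2^{|e|}-1} \, .
\]
In a split at $z$, each edge through $z$ disappears from one branch, but it weighs at least as much as before in the other. The next lemma sets these two effects against each other.

\begin{lemma}
\label{lem:balance}
For every vertex $z$ of $G$, there is a split at $z$ such that
\[
W(G_x) \ge W(G) - \max\bigl(1,\ell(z)\bigr) \quad \mbox{for both $x=0$ and $x=1$} \, .
\]
\end{lemma}

\begin{proof}
List the edges containing $z$ as $e_1,\ldots,e_d$, in order of nondecreasing size. If $e_i$ has size $j$, let
\[
w_i = w(j) \, , \qquad g_i = \frac{w(j-1)}{2} \, , \qquad \lambda_i = \frac{1}{2^j-1} \, .
\]
So $e_i$ weighs $w_i$ before it is shortened and $2g_i$ afterwards, and $\sum_i \lambda_i = \ell(z)$. Since $w$ is nonincreasing, we have $w_i \le 2g_i$ and $1/2 \ge g_1 \ge \cdots \ge g_d > 0$. Moreover,
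\begin{equation}
\label{eq:identity}
w_i = g_i + (1-g_i) \lambda_i \, .
\end{equation}
Indeed, both sides are $1$ if $j=1$, and for $j \ge 2$ the right side is
\[
\lambda_i + g_i (1-\lambda_i) = \frac{1}{2^j-1} + \frac{j-1}{2^j-2} \cdot \frac{2^j-2}{2^j-1} = \frac{j}{2^j-1} \, .
\]

We assign the edges in order, keeping a running total of the weight that each branch has lost. Both losses start at $0$. Putting $e_i$ in $E_x$ adds $w_i-2g_i \le 0$ to the loss of $G_x$, and adds $w_i$ to the loss of the other branch. By~\eqref{eq:identity}, the average of the two losses grows by $w_i - g_i = (1-g_i)\lambda_i$.

Give each $e_i$ to the branch whose loss is currently larger, breaking ties arbitrarily. The loss of that branch does not increase. The loss of the other branch was at most the average, so it becomes at most
\[
\sum_{h<i} (1-g_h)\lambda_h + w_i
\;\le\; g_i + (1-g_i) \sum_{h \le i} \lambda_h
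\;\le\; g_i + (1-g_i)\,\ell(z)
\;\le\; \max\bigl(1,\ell(z)\bigr) \, ,
\]
where the first inequality uses $g_h \ge g_i$ and~\eqref{eq:identity}. Thus neither loss ever exceeds $\max(1,\ell(z))$. At the end, the loss of $G_x$ is $W(G)-W(G_x)$.
\end{proof}

\section{Upper bound on the critical density}
\label{sec:upper}

\begin{theorem}
\label{thm:main}
Let $G$ be any hypergraph on $n \ge 1$ vertices. If $W(G) > n$, then $\rgen(G)=0$.
\end{theorem}

\begin{proof}
We use induction on $n$. An empty edge forces $\rgen(G)=0$, so suppose there is none. If $n=1$, then $G$ has at least two edges of size $1$, and~\eqref{eq:block} applies with $k=1$.

Let $n \ge 2$. The loads sum to $W(G)$, so some vertex $z$ has $\ell(z) \le W(G)/n$. Since also $1 < W(G)/n$, Lemma~\ref{lem:balance} gives a split at $z$ whose branches both satisfy
\[
W(G_x) \ge \left( 1-\frac{1}{n} \right) W(G) > n-1 \, .
\]
By induction $\rgen(G_0)=\rgen(G_1)=0$, and Lemma~\ref{lem:split} gives $\rgen(G)=0$.
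\end{proof}

\begin{corollary}
\label{cor:uniform}
Let $G$ be any $k$-uniform hypergraph with $n$ vertices and $m$ edges, where
\[
\frac{m}{n} > \frac{2^k-1}{k} \, .
\]
If the forbidden vectors are independent, uniformly random unit vectors, then the formula is unsatisfiable with probability $1$. In particular, the same is true when $G$ is a random hypergraph with this many edges, and so $\alpha_c^q \le (2^k-1)/k$.
\end{corollary}

\begin{proof}
We have $W(G) = mk/(2^k-1) > n$. Apply Theorem~\ref{thm:main} and Fact~\ref{fact:generic}, conditioning on $G$ if it is random.
\end{proof}

The theorems of~\cite{bmr} follow. For $k=3$, Corollary~\ref{cor:uniform} covers every density above $7/3$, and hence every density above $3.594$. For general $k \ge 3$ it covers every density $\alpha \ge 2^k b$, because
\[
\frac{2^k-1}{k} < \frac{2^k}{3} < 2^k b \, .
\]
Here $b$ is defined in~\cite{bmr} as the positive zero of $\ln 2 - 2t + \ln(1+t)$. This function is decreasing for $t \ge 0$ and positive at $t=1/3$, so indeed $b>1/3$.

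The disjoint blocks of Section~\ref{sec:block} show that, for arbitrary hypergraphs with repeated edges allowed, the constant $(2^k-1)/k$ cannot be lowered for any $k$.

\section{Open questions}
\label{sec:open}

The argument leaves two natural questions.
\begin{itemize}

\item Our extremal examples put many edges on one $k$-tuple. How far can the constant in Corollary~\ref{cor:uniform} be lowered if no two edges share more than one vertex? A random hypergraph of constant density has only $O(1)$ pairs of edges violating this condition in expectation, so any such bound would also apply to $\alpha_c^q$.

\item By~\cite{aks} and either~\cite{rav} or Corollary~\ref{cor:uniform}, the order of $\alpha_c^q$ lies between $2^k/k^2$ and $2^k/k$. What is it? Lemma~\ref{lem:split} holds for every split, while our rule for choosing one looks only at loads and edge sizes. Can a rule that also looks at how the edges overlap do better?

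\end{itemize}

\end{document}
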